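\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Riccati law for set-based dynamic quantization\\ with adaptive thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the state of a linear system can be estimated by threshold comparisons alone. Scalar measurements are quantized one at a time into $N$ intervals, whose endpoints may depend on all earlier symbols. The initial state and the disturbances lie in known ellipsoids. For every time-varying plant, we bound the optimal worst-case error from above and below by the modified Riccati recursion with parameter $1-N^{-2}$. The bounds hold at all times and in all directions, after scaling the dynamics by $(1+\delta)^{\pm1}$, up to a factor that is polynomial in $N/\delta$ in fixed dimension. For bounded system matrices and uniformly full-dimensional disturbances, this gives a necessary and sufficient condition for bounded error. For time-invariant plants with any number of sequentially quantized outputs, we solve the condition in closed form: threshold quantizers need no more levels than arbitrary per-output encoders with memory. In particular, a detectable single-output plant can be tracked whenever $N$ exceeds the product of the moduli of its unstable eigenvalues.
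\end{abstract}

\section{Introduction}\label{sec:intro}
The data-rate theorem states that an unstable linear plant can be tracked over a digital channel when the alphabet size exceeds $\prod_i\max\{1,|\lambda_i|\}$, where the $\lambda_i$ are its eigenvalues \cite{tm,survey,kostina}. With several sensors, one obtains an inequality for each member of a family of invariant subspaces \cite{ms}. The encoders that reach these limits process analog data. They reconstruct the state, change coordinates, or spread one codeword over many transmissions. An analog-to-digital converter can only compare the present value of a signal with thresholds. Dynamic quantization \cite{bl} moves those thresholds in response to the symbols already sent, and it is natural to ask how much this alone can achieve.

Li and Chong \cite{lc} place the thresholds by reachability analysis. They quantize each component of a local state estimate with $N$ levels, and obtain bounded error if $N$ exceeds the spectral radius of the entrywise absolute value of the sampled system matrix. Okano and Ishii \cite{oi} quantize the output of an autoregressive plant directly. When its coefficients $a_1,\dots,a_n$ are known, their necessary condition is $N>|a_n|$ and their sufficient condition is $N>\sum_i|a_i|$. They remark that using the correlation between past measurements could lower the rate. Casini, Garulli and Vicino \cite{cgv} adapt the quantizer to the set of feasible states. They solve the first-order case and give numbers of thresholds that guarantee boundedness in higher order. For quantized innovations from several sensors, stability is known at sufficiently high rates \cite{ldn}. We know of no exact condition for general vector plants, nor of matching bounds on the error.

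This paper gives both. We assume known bounds on the uncertainty and a noiseless channel. Scalar measurements are quantized one after another, and the thresholds need not be equally spaced. Our results are the following.
\begin{enumerate}
\item For every linear time-varying plant, a modified Riccati recursion bounds the optimal worst-case error on both sides. The loss is an arbitrarily small rescaling of the dynamics and a factor independent of time and of the system matrices (Theorem~\ref{thm:main}).
\item For bounded system matrices and uniformly full-dimensional disturbances, the recursion decides exactly whether bounded error is possible (Theorem~\ref{thm:ltv}).
\item For time-invariant plants with several outputs, we find all admissible alphabet sizes and the optimal noise-free convergence rate. Neither improves if each output is given an arbitrary encoder with memory (Theorem~\ref{thm:lti}).
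\item Sequential quantization matters. Fixing all thresholds of a packet in advance, as in \cite{lc}, can require exponentially many levels per component where two suffice sequentially (Proposition~\ref{prop:sim} and Section~\ref{sec:example}).
\end{enumerate}

The modified Riccati recursion comes from Kalman filtering with packet losses \cite{sinopoli}, and its stability threshold for one output is known \cite{schenato}. It also appears in quantized Kalman filtering, with parameter $2/\pi$ for one bit, under a Gaussian approximation \cite{soi}. The true error of such filters need not follow it \cite{sh}. Here there is no probabilistic model, and the parameter for one bit is $3/4$.

Our proofs measure feasible sets by intrinsic volumes. We take this idea from contextual search \cite{ls}. The device of bisecting a parallel body, with a cone estimate for the boundary layer, is from \cite{lls}. Those arguments give constant-factor progress at one selected scale. An exact data rate requires almost the full factor $N$, with all scales controlled by the same thresholds. Lemma~\ref{lem:cut} provides this, and it also yields the converse.

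Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:prob} states the main theorem, which is proved in Section~\ref{sec:set}. Section~\ref{sec:rates} derives the data-rate conditions. Examples and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclude}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, $\B$ the closed unit ball and $\rho(\cdot)$ the spectral radius.
\item $\oplus$ is the Minkowski sum and $\preceq$ the semidefinite order.
\item $\E(P):=P^{1/2}\B$ for $P\succeq0$. Thus $G\B=\E(GG^T)$, and $P\preceq P'$ implies $\E(P)\subseteq\E(P')$.
\item $\wid_\ell(K):=\sup_{x,x'\in K}\ell^T(x-x')$ for a nonempty set $K$.
\end{itemize}

\subsection{Set representations}
For a nonempty compact convex set $K\subset\R^m$, Steiner's formula defines numbers $b_j(K)$ by
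\begin{equation}\label{eq:steiner}
\frac{\vol(K\oplus r\B)}{\vol(r\B)}=\sum_{j=0}^m b_j(K)\,r^{-j},\qquad r>0.
\end{equation}
Each $b_j$ is a positive multiple of the $j$-th intrinsic volume, with $b_0=1$ and $b_m=\vol(K)/\vol(\B)$. We set $b_j(\emptyset):=0$. We use the following facts. Fact (F4) is from \cite{pp}, and the others are in \cite[Chs.~4, 5, 7]{schneider}.
\begin{enumerate}
\item[(F1)] $b_j$ is translation invariant, monotone under inclusion and homogeneous of degree $j$. It is positive if $j\le\dim K$ and zero otherwise.
\item[(F2)] $b_j^2\ge b_{j-1}b_{j+1}$ (Alexandrov--Fenchel inequality).
\item[(F3)] If $\B\subseteq S\B$, then $b_j(SK)\le|\det S|\,b_j(K)$. Indeed, $b_j(SK)$ is a multiple of a mixed volume of $SK$ and $\B$, and replacing $\B$ by $S\B$ cannot decrease it.
\item[(F4)] If $\|M\|\le1$, then $b_j(MK)\le b_j(K)$.
\item[(F5)] By the principal kinematic formula, for $L>0$,
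\[
\int_{\R^m}\frac{b_j(K\cap(c+L\B))}{\vol(L\B)}\,dc=\sum_{i=j}^m\gamma_{ij}L^{j-i}b_i(K),
\]
where $\gamma_{jj}=1$ and $\gamma_{ij}\ge0$ depends only on $i,j,m$.
\end{enumerate}
We put $\gamma:=\max_i\sum_{j\le i}\gamma_{ij}\ge1$.

\subsection{The modified Riccati map}
Given $h\in\R^n$, $\sigma\ge0$ and an integer $N\ge1$, define for $P\succeq0$
\begin{equation}\label{eq:F}
F(P):=P-(1-N^{-2})\frac{Phh^TP}{h^TPh+\sigma^2},
\end{equation}
with $F(P):=P$ if the denominator vanishes. For $g\in\R^n$, let
\begin{align*}
F^g(P):={}&N^{-2}P+(1-N^{-2})\sigma^2gg^T\\
&+(1-N^{-2})(I-gh^T)P(I-gh^T)^T.
\end{align*}
Completing the square gives
\begin{equation}\label{eq:min}
F(P)\preceq F^g(P),
\end{equation}
with equality for $g=Ph/(h^TPh+\sigma^2)$, or for $g=0$ if the denominator vanishes. Consequently $F$ preserves $\preceq$, and $F(sP)\preceq sF(P)$ for $s\ge1$.

\section{Problem setup and approach}\label{sec:prob}
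\subsection{Setup and plant}
Consider, for $k=0,1,\dots$, the plant
\begin{equation}\label{eq:plant}
x_{k+1}=\Lambda_kx_k+w_k,\qquad y_k=h_k^Tx_k+v_k,
\end{equation}
with $x_k\in\R^n$ and $y_k\in\R$. The unknown quantities satisfy
\begin{equation}\label{eq:unc}
x_0\in\E(P_0),\qquad w_k\in\E(W_k),\qquad |v_k|\le\sigma_k.
\end{equation}
The data $\Lambda_k$, $h_k$, $P_0\succeq0$, $W_k\succeq0$ and $\sigma_k\ge0$ are known and otherwise arbitrary. Inputs that the estimator cannot see are part of $w_k$. A vector output is read one entry at a time, with $\Lambda_k=I$ and $W_k=0$ between entries.

\subsection{The dynamic quantization scheme}
At step $k$ the channel carries one of $N_k$ symbols, where $1\le N_k\le\bar N$. A \emph{threshold quantizer} selects $N_k-1$ real thresholds as functions of $q_0,\dots,q_{k-1}$. The symbol $q_k$ is the number of these thresholds that are at most $y_k$. Both ends of the channel can compute the thresholds, and no past measurement is stored.

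The \emph{feasible set} $\X_k$ consists of the values of $x_k$ that are compatible with \eqref{eq:plant}, \eqref{eq:unc} and $q_0,\dots,q_{k-1}$. The smallest error that can be guaranteed for $\ell^Tx_k$ from these symbols is $\frac12\wid_\ell(\X_k)$. Any point $\hat x_k\in\X_k$ achieves at most twice this for all $\ell$ at once. We say that a quantizer gives \emph{bounded error} if $\diam\X_k$ is bounded uniformly in $k$ and in the symbols.

\subsection{Objective and approach}
Let $F_k$ be the map \eqref{eq:F} with data $h_k,\sigma_k,N_k$. For $\tau>0$, define $P_0(\tau):=P_0$ and
\begin{equation}\label{eq:ric}
P_{k+1}(\tau):=\tau^2\Lambda_kF_k(P_k(\tau))\Lambda_k^T+W_k.
\end{equation}

\begin{theorem}\label{thm:main}
There is a constant $C_n$, depending only on $n$, with the following property. Consider \eqref{eq:plant}--\eqref{eq:unc}, let $0<\delta\le1$, and put
\begin{gather*}
\Gamma:=C_n(\bar N/\delta)^{6n+1},\\
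P_k^+:=P_k(1+\delta),\qquad P_k^-:=P_k\big((1+\delta)^{-1}\big).
\end{gather*}
\begin{enumerate}
\item[(i)] There is a threshold quantizer such that, for every $k$, every $\ell\in\R^n$ and all symbols that can occur,
\[
\wid_\ell(\X_k)\le\Gamma\,(\ell^TP_k^+\ell)^{1/2}.
\]
Its thresholds at step $k$ use the plant data only up to step $k$.
\item[(ii)] For every threshold quantizer there is a sequence $q_0,q_1,\dots$ along which, for every $k$ and $\ell\in\R^n$, the set $\X_k$ is nonempty and
\[
\wid_\ell(\X_k)\ge\Gamma^{-1}(\ell^TP_k^-\ell)^{1/2}.
\]
\end{enumerate}
\end{theorem}

On a finite horizon the rescaling can be removed.

\begin{corollary}
For $k\ge1$, the infimum over threshold quantizers of the worst-case value of $\wid_\ell(\X_k)$ is within a factor $eC_n(\bar Nk)^{6n+1}$ of $(\ell^TP_k(1)\ell)^{1/2}$.
\end{corollary}
\begin{proof}
The properties following \eqref{eq:min} give, by induction, $P_k(s\tau)\preceq s^{2k}P_k(\tau)$ for $s\ge1$. Apply Theorem~\ref{thm:main} with $\delta=1/k$.
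\end{proof}

To prove Theorem~\ref{thm:main}, we use coordinates in which the Riccati ellipsoid is the unit ball. A measurement then cuts a convex set into $N$ parallel slices, and the change of coordinates stretches the selected slice by $N$ across the cut. Slices of equal volume preserve the volume, but this gives no control of the shape. We construct a potential that controls the shape too. The quantizer can keep it from growing by more than a small factor, and the choice of symbol can do the same for its ratio to the volume.

\section{Set-based dynamic quantization using intrinsic volumes}\label{sec:set}
We work in $\R^m$ with $m:=n+1$. The extra coordinate will hold the measurement noise. Fix
\begin{equation}\label{eq:const}
\eta:=\frac{\delta}{64m\bar N},\quad \Theta:=\eta^{-3(m-1)},\quad L:=\frac{\gamma\Theta}{\eta}.
\end{equation}
With weights $c_j:=\eta^{3j(m-j)}$, define
\[
\Phi(K):=\sum_{j=0}^mc_jb_j(K),\qquad \Psi(K):=\frac{\Phi(K)}{b_m(K)}.
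\]
We use $\Psi$ only for \emph{bodies}, meaning compact convex sets with nonempty interior. The next lemma is proved in Appendix~\ref{app:pot}.

\begin{lemma}\label{lem:pot}
Let $K$ be nonempty, compact and convex, and let it be a body wherever $\Psi$ appears.
\begin{enumerate}
\item[(a)] $\diam K\le2\Theta\Phi(K)$, and $\wid_u(K)\ge2/(\Theta\Psi(K))$ for all unit vectors $u$.
\item[(b)] For $s\ge1$, we have $\Phi(K/s)\le1+(\Phi(K)-1)/s$ and $\Psi(sK)\le1+(\Psi(K)-1)/s$.
\item[(c)] $\Phi(K\oplus\omega\B)\le(1+\omega\Theta)^m\Phi(K)$ for $\omega\ge0$.
\item[(d)] If $K$ is a body, then for some $c\in\R^m$ the set $K'=K\cap(c+L\B)$ is a body with $\Psi(K')\le(1+\eta)\Psi(K)$.
\end{enumerate}
\end{lemma}

\subsection{One quantization step}
Fix a unit vector $a$ and an integer $1\le N\le\bar N$. For a closed interval $J$, let
\[
S:=I+(N-1)aa^T,\qquad K_J:=\{z\in K:a^Tz\in J\}.
\]
Any $N-1$ thresholds divide $\R$ into $N$ closed intervals with disjoint interiors, which we call their cells.

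\begin{lemma}\label{lem:cut}
Let $K$ be nonempty, compact and convex.
\begin{enumerate}
\item[(a)] There are $N-1$ thresholds all of whose cells $J$ satisfy $\Phi(SK_J)\le(1+\delta/8)\Phi(K)$.
\item[(b)] If $K$ is a body, then any $N-1$ thresholds have a cell $J$ for which $K_J$ is a body and $\Psi(SK_J)\le(1+\delta/8)\Psi(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct a measure $\nu$ on $\R$, without atoms and with $\nu(\R)\le\Phi(K)$, such that for every closed interval $J$,
\begin{equation}\label{eq:key}
\Phi(SK_J)\le(1+\tfrac\delta8)\Phi(K)+N\nu(J)-\nu(\R).
\end{equation}
Both claims follow from this. For (a), choose cells of equal $\nu$-measure. For (b), sum \eqref{eq:key} over the cells to obtain
\[
\textstyle\sum_J\Phi(SK_J)\le N(1+\frac\delta8)\Phi(K).
\]
Since $\det S=N$, we have $\sum_Jb_m(SK_J)=Nb_m(K)$. Hence some cell with $b_m(SK_J)>0$ has the required ratio.

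Put $s:=\wid_a(K)$. If $s=0$, then $SK_J$ is empty or a translate of $K$, and $\nu=0$ works. Assume $s>0$. We may also assume $K_J\ne\emptyset$, since the right side of \eqref{eq:key} will be nonnegative.

Write $b_j=b_j(K)$, $\phi_j=c_jb_j$ and $d=\dim K$. The terms of $\Phi$ with $j=0$ or $j>d$ are the same for $K$ and $SK_J$. Put $\alpha_j:=b_j/b_{j-1}$ for $1\le j\le d$, and $\alpha_{d+1}:=0$. This sequence is nonincreasing by (F2). Call an index $j\in\{1,\dots,d\}$ \emph{separated} if $\alpha_{j+1}\le\eta^4\alpha_j$.

\emph{Step 1: indices that are not separated.}
Such an index has $b_{j-1}b_{j+1}>\eta^4b_j^2$. The weights satisfy $c_{j-1}c_{j+1}=\eta^{-6}c_j^2$, so
\[
\phi_j\le\eta\sqrt{\phi_{j-1}\phi_{j+1}}\le\tfrac\eta2(\phi_{j-1}+\phi_{j+1}).
\]
These $\phi_j$ therefore sum to at most $\eta\Phi(K)$. By (F1) and (F3), their indices contribute at most $N\eta\Phi(K)$ to $\Phi(SK_J)$.

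\emph{Step 2: a scale for each separated index.}
Let $j$ be separated and $r\in\{\eta^3\alpha_j,\eta\alpha_j\}$. Then $\alpha_{j+1}/r\le\eta$ and $r/\alpha_j\le\eta$. The terms of \eqref{eq:steiner} thus decrease at least geometrically, with ratio $\eta$, on both sides of the $j$-th. Their sum is at most $(1+3\eta)b_jr^{-j}$. Applying \eqref{eq:steiner} also to $SK_J$ and keeping only its $j$-th term gives
\begin{equation}\label{eq:scale}
\frac{b_j(SK_J)}{b_j}\le(1+3\eta)\frac{\vol(SK_J\oplus r\B)}{\vol(K\oplus r\B)}.
\end{equation}

\emph{Step 3: separated indices with $s<\eta^2\alpha_j$.}
Here the stretch is too small to matter. Take $r=\eta\alpha_j$, so that $s\le\eta r$. A translate of $SK$ lies in $K\oplus Ns\B$. By \eqref{eq:steiner}, the volume ratio in \eqref{eq:scale} is then at most $(1+Ns/r)^m$. Hence
\begin{equation}\label{eq:inert}
\frac{b_j(SK_J)}{b_j}\le e^{4mN\eta}\le1+7mN\eta.
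\end{equation}

\emph{Step 4: separated indices with $s\ge\eta^2\alpha_j$.}
Here the cut compensates for the stretch. Take $r=\eta^3\alpha_j$, so that $r\le\eta s$. Let $\mu_j$ be the distribution of $a^Tz$ when $z$ is uniform on $K\oplus r\B$.

The density of $\mu_j$ is at most $m/s$. To see this, take a section of $K\oplus r\B$ orthogonal to $a$, with $(m-1)$-volume $A$. The two cones joining it to extreme points in the directions $\pm a$ lie in $K\oplus r\B$ and have total volume at least $As/m$.

Every $z\in K_J\oplus r\B$ lies in $K\oplus r\B$ and has $a^Tz$ within distance $r$ of $J$. Therefore
\[
\vol(K_J\oplus r\B)\le(\mu_j(J)+2m\eta)\vol(K\oplus r\B).
\]
Since $SK_J\oplus r\B\subseteq S(K_J\oplus r\B)$, inequality \eqref{eq:scale} yields
\begin{align}
\frac{b_j(SK_J)}{b_j}&\le(1+3\eta)N(\mu_j(J)+2m\eta)\notag\\
&\le N\mu_j(J)+7mN\eta.\label{eq:active}
\end{align}

\emph{Step 5: summation.}
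Let $\nu:=\sum\phi_j\mu_j$, where the sum runs over the indices of Step~4. This measure does not depend on $J$. Multiply \eqref{eq:inert} and \eqref{eq:active} by $\phi_j$, and add the term $j=0$ and the bound of Step~1. We obtain
\[
\Phi(SK_J)\le(1+8mN\eta)\Phi(K)+N\nu(J)-\nu(\R).
\]
As $8mN\eta\le\delta/8$, this proves \eqref{eq:key}.
\end{proof}

\subsection{Riccati coordinates}
We first absorb the measurement noise. Use the state $(x_k,v_k)\in\R^m$ and the output vector $(h_k,1)$. Replace $\Lambda_k$, $W_k$ and $P_0$ by
\[
\diag(\Lambda_k,0),\quad\diag(W_k,\sigma_{k+1}^2),\quad\diag(P_0,\sigma_0^2).
\]
The new plant has no measurement noise. Its feasible sets are $\X_k\times[-\sigma_k,\sigma_k]$, and its recursion \eqref{eq:ric} has the solution $\diag(P_k(\tau),\sigma_k^2)$. It therefore suffices to prove the two width bounds for this plant.

For the rest of this section, the old symbols denote the new data. The initial set is now a product lying between $\E(P_0)$ and $2\E(P_0)$. Likewise, the set of disturbances at step $k$ lies between $\E(W_k)$ and $2\E(W_k)$.

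Fix $\tau>0$ and write $P_k=P_k(\tau)$. We construct square matrices $G_k$ with $G_kG_k^T=P_k$, starting from $G_0=P_0^{1/2}$. If $G_k^Th_k\ne0$, put
\[
a_k:=\frac{G_k^Th_k}{|G_k^Th_k|},\qquad S_k:=I+(N_k-1)a_ka_k^T.
\]
Otherwise call step $k$ \emph{idle} and put $S_k:=I$. In both cases $F_k(P_k)=G_kS_k^{-2}G_k^T$. Thus
\begin{equation}\label{eq:E}
E_k:=\tau\Lambda_kG_kS_k^{-1}
\end{equation}
satisfies $E_kE_k^T+W_k=P_{k+1}$.

It follows that $E_k=P_{k+1}^{1/2}Z$ for some $Z$ with $\|Z\|\le1$. Take a polar decomposition $Z=\Sigma U$, with $U$ orthogonal and $0\preceq\Sigma\preceq I$. Define $G_{k+1}:=P_{k+1}^{1/2}U$, $M_k:=U^T\Sigma U$ and $D_k:=G_{k+1}-E_k$. Then
\begin{equation}\label{eq:factor}
E_k=G_{k+1}M_k,\quad\|M_k\|\le1,\quad D_kD_k^T\preceq W_k.
\end{equation}
The last relation follows from $(I-\Sigma)^2\preceq I-\Sigma^2$ on multiplying by $P_{k+1}^{1/2}$ on both sides. No invertibility of $\Lambda_k$ or $P_k$ is needed.

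\subsection{The quantizer: proof of Theorem~\ref{thm:main}(i)}
Take $\tau=1+\delta$ and $\omega:=\eta/\Theta$. Both ends of the channel maintain a convex set $K_k$, starting from $K_0:=\omega\B$.

At a step that is not idle, apply Lemma~\ref{lem:cut}(a) to $K_k$, $a_k$ and $N_k$. Multiply the resulting thresholds by $2|G_k^Th_k|/\omega$ and use them to quantize $y_k$. Let $J$ be the unscaled cell indicated by $q_k$, and put $K_k':=(K_k)_J$. At an idle step, use any thresholds and put $K_k':=K_k$. The update law is
\begin{equation}\label{eq:update}
K_{k+1}:=\tau^{-1}M_kS_kK_k'\oplus\omega\B.
\end{equation}

We show by induction that
\begin{equation}\label{eq:outer}
\X_k\subseteq\tfrac2\omega G_kK_k,\qquad\Phi(K_k)\le2.
\end{equation}
For $k=0$ the inclusion is immediate, and Lemma~\ref{lem:pot}(c) gives $\Phi(K_0)\le(1+\eta)^m\le2$.

Suppose that $x_k=\frac2\omega G_kz$, with $z\in K_k$, produces the symbol $q_k$. Then $z\in K_k'$. By \eqref{eq:E} and \eqref{eq:factor},
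\[
\Lambda_kx_k=\tfrac2\omega G_{k+1}\,\tau^{-1}M_kS_kz.
\]
Moreover $w_k\in2\E(W_k)\subseteq\frac2\omega G_{k+1}(\omega\B)$, because $W_k\preceq P_{k+1}$. This proves the inclusion at step $k+1$.

Lemma~\ref{lem:cut}(a) and (F4) give $\Phi(M_kS_kK_k')\le2+\delta/4$. By Lemma~\ref{lem:pot}(b) and (c),
\begin{align}
\Phi(K_{k+1})&\le(1+\eta)^m\Big(1+\frac{1+\delta/4}{1+\delta}\Big)\notag\\
&\le2e^{\delta/8}(1-\delta/8)\le2.\label{eq:slack}
\end{align}
This establishes \eqref{eq:outer}.

Lemma~\ref{lem:pot}(a) now gives $\diam K_k\le4\Theta$, so
\[
\wid_\ell(\X_k)\le\frac{8\Theta^2}{\eta}|G_k^T\ell|=\frac{8\Theta^2}{\eta}(\ell^TP_k^+\ell)^{1/2}.
\]
We take $\Gamma:=8\gamma\Theta^2/\eta=8\gamma\eta^{-(6n+1)}$, which has the stated form. \hfill$\Box$

\begin{remark}\label{rem:finite}
The description of $K_k$ need not grow with time. Fix a grid of cubes of diameter $\omega$, and after each update replace $K_{k+1}$ by the convex hull of the cubes that meet it. This adds at most $\omega\B$, and \eqref{eq:slack} still holds with $(1+2\eta)^m$. Up to translation, the sets then belong to a finite family of polytopes depending only on $n$, $\bar N$ and $\delta$.
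\end{remark}

\subsection{The converse: proof of Theorem~\ref{thm:main}(ii)}
Fix any threshold quantizer, take $\tau=(1+\delta)^{-1}$ and put $\kappa:=1/(2L)$. We choose symbols, vectors $o_k$ and bodies $K_k$ such that
\begin{equation}\label{eq:inner}
\X_k\supseteq o_k+\kappa G_k\operatorname{int}K_k,\qquad\Psi(K_k)\le2.
\end{equation}
Start with $o_0=0$ and $K_0=L\B$. The inclusion holds since $\kappa K_0\subset\B$. As $b_j(L\B)=\binom mjL^j$ and $c_j\le\Theta^{m-j}$, we have $\Psi(K_0)\le(1+\Theta/L)^m\le2$.

Assume \eqref{eq:inner} at step $k$. The symbols already chosen determine the thresholds on $y_k$. Unless the step is idle, the substitution $x_k=o_k+\kappa G_kz$ turns them into thresholds on $a_k^Tz$. Choose a cell $J$ by Lemma~\ref{lem:cut}(b), let $q_k$ be its symbol, and put $K':=(K_k)_J$. At an idle step all these states give the same symbol. We take that symbol and put $K':=K_k$. In both cases, every $z\in\operatorname{int}K'$ produces $q_k$.

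By Lemma~\ref{lem:pot}(d), there is a body $K''=S_kK'\cap(c+L\B)$ with
\[
\Psi(K'')\le2(1+\delta/8)(1+\eta)\le2+\delta.
\]
Put $K_{k+1}:=(1+\delta)(K''-c)$. Then $K_{k+1}\subseteq2L\B$, and Lemma~\ref{lem:pot}(b) gives $\Psi(K_{k+1})\le2$.

It remains to realize this set by admissible disturbances. Given $z_+\in\operatorname{int}K_{k+1}$, let
\[
z:=S_k^{-1}(c+\tau z_+)\in\operatorname{int}K',\qquad w_k:=\kappa D_kz_+.
\]
The state $x_k=o_k+\kappa G_kz$ is feasible and produces $q_k$. Since $|\kappa z_+|\le1$, relation \eqref{eq:factor} gives $w_k\in\E(W_k)$. With $o_{k+1}:=\Lambda_k(o_k+\kappa G_kS_k^{-1}c)$, we find
\begin{align*}
\Lambda_kx_k+w_k&=o_{k+1}+\kappa(E_k+D_k)z_+\\
&=o_{k+1}+\kappa G_{k+1}z_+.
\end{align*}
This proves \eqref{eq:inner} at step $k+1$.

Finally, Lemma~\ref{lem:pot}(a) gives $\wid_\ell(\X_k)\ge\kappa|G_k^T\ell|/\Theta$, and $\kappa/\Theta=\eta/(2\gamma\Theta^2)\ge\Gamma^{-1}$. \hfill$\Box$

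\section{Exact data-rate conditions}\label{sec:rates}
\subsection{Time-varying plants}
\begin{theorem}\label{thm:ltv}
Consider \eqref{eq:plant}--\eqref{eq:unc} with $N_k\le\bar N$. Suppose that $\sup_k\|\Lambda_k\|<\infty$ and that $W_k\succeq\beta^2I$ for all $k$ and some $\beta>0$. Then some threshold quantizer gives bounded error if and only if $\sup_k\|P_k(\tau)\|<\infty$ for some $\tau>1$.
\end{theorem}
\begin{proof}
Since $P_k(\tau)$ is nondecreasing in $\tau$, sufficiency follows from Theorem~\ref{thm:main}(i).

Conversely, suppose that a threshold quantizer and estimates $\hat x_k$, computed from $q_0,\dots,q_{k-1}$, guarantee $|x_k-\hat x_k|\le\bar e$. Choose $\varepsilon\in(0,1]$ with $\varepsilon\bar e\sup_k\|\Lambda_k\|\le\beta/2$. Consider the auxiliary plant
\[
\xi_{k+1}=(1+\varepsilon)\Lambda_k\xi_k+w_k',
\]
with output $h_k^T\xi_k+v_k$ and with all three sets in \eqref{eq:unc} halved. Put $x_k:=\xi_k+o_k$, where $o_0=0$ and
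\[
o_{k+1}=(1+\varepsilon)\Lambda_ko_k-\varepsilon\Lambda_k\hat x_k.
\]
Run the given quantizer and estimator on $h_k^Tx_k+v_k$. As $o_k$ depends only on past symbols, this is a threshold quantizer for the auxiliary plant. Moreover,
\[
x_{k+1}=\Lambda_kx_k+\big[\varepsilon\Lambda_k(x_k-\hat x_k)+w_k'\big].
\]
By induction, the bracket lies in $\E(W_k)$ and $|x_k-\hat x_k|\le\bar e$ for all $k$. Hence $\hat x_k-o_k$ estimates $\xi_k$ with bounded error.

Apply Theorem~\ref{thm:main}(ii) to the auxiliary plant with $1+\delta=\sqrt{1+\varepsilon}$. Its matrices $P_k^-$ equal $\frac14P_k(\sqrt{1+\varepsilon})$, and they must be bounded.
\end{proof}

\subsection{Time-invariant plants}
Now consider a plant with $p$ outputs,
\begin{equation}\label{eq:lti}
x_{k+1}=\Lambda x_k+w_k,\qquad y_{k,i}=h_i^Tx_k+v_{k,i},
\end{equation}
where $|x_0|$, $|w_k|$ and $|v_{k,i}|$ are at most a known $\beta>0$. Output $i$ has $N_i$ symbols. At each time the outputs are quantized in the order $1,\dots,p$, and their symbols form a packet. Thresholds may depend on all earlier symbols, including those of the current packet.

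We compare this with \emph{encoders with memory}. For these, the symbol of output $i$ is an arbitrary function of $y_{0,i},\dots,y_{k,i}$ and of all earlier symbols.

For a nonzero $\Lambda$-invariant subspace $V\subseteq\R^n$, let $\Lambda_V$ be the restriction of $\Lambda$ to $V$. Define
\begin{equation}\label{eq:varrho}
N_V:=\prod_{i:\,h_i\not\perp V}N_i,\quad
\varrho:=\max_V\Big(\frac{|\det\Lambda_V|}{N_V}\Big)^{1/\dim V}.
\end{equation}
The maximum exists because only finitely many values occur.

\begin{theorem}\label{thm:lti}
Consider the plant \eqref{eq:lti}.
\begin{enumerate}
\item[(i)] If $\varrho<1$, some threshold quantizer gives bounded error. If $\varrho\ge1$, not even encoders with memory do.
\item[(ii)] Suppose instead that $w$ and $v$ vanish. For every $r>\varrho$, some threshold quantizer gives worst-case error $O(r^k)$. For $0<r<\varrho$, not even encoders with memory do.
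\end{enumerate}
\end{theorem}

We need two lemmas. Let $F_i$ now denote \eqref{eq:F} with data $h_i$, $N_i$ and $\sigma=0$, and put
\[
\mathcal R(P):=\Lambda\,(F_p\circ\dots\circ F_1)(P)\,\Lambda^T.
\]
For any $\bar P\succeq0$, replace each $F_i$ by $F_i^{g_i}$, using the gains that give equality in \eqref{eq:min} along the iterates of $\bar P$. This gives a linear order-preserving map $\mathcal L_{\bar P}$ with
\begin{equation}\label{eq:L}
\mathcal R(P)\preceq\mathcal L_{\bar P}(P),\qquad\mathcal R(\bar P)=\mathcal L_{\bar P}(\bar P)
\end{equation}
for all $P\succeq0$. The first lemma is proved in Appendix~\ref{app:perron}.

\begin{lemma}\label{lem:perron}
For every $r>\varrho$ there is $\bar P\succ0$ with $\mathcal R(\bar P)\preceq r^2\bar P$.
\end{lemma}

The second is a version of the standard volume argument \cite{tm,ms}.

\begin{lemma}\label{lem:count}
Let $V$ be $\Lambda$-invariant, of dimension $d\ge1$. Suppose that, for trajectories in $V$ with $v=0$, each history of packets can be followed by at most $N_*$ packets. Then bounded error requires $|\det\Lambda_V|<N_*$. When $w$ and $v$ vanish, error $O(r^k)$ requires $|\det\Lambda_V|\le N_*r^d$.
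\end{lemma}
\begin{proof}
Suppose that $|x_k-\hat x_k|\le e_k$ is guaranteed. For trajectories in $V$ we may project $\hat x_k$ orthogonally onto $V$. Take $x_0\in V\cap\beta\B$, $v=0$ and $w_k=\varepsilon\Lambda(x_k-\hat x_k)$. In the first case choose $\varepsilon>0$ with $\varepsilon\|\Lambda\|\sup_ke_k\le\beta$, and in the second choose $\varepsilon=0$. By induction these trajectories are admissible and stay in $V$.

We have $x_k=(1+\varepsilon)^k\Lambda^kx_0+o_k$, where $o_k\in V$ depends only on the first $k$ packets. Hence $(1+\varepsilon)^k\Lambda^k(V\cap\beta\B)$ is covered by $N_*^k$ balls of $V$ of radius $e_k$. Comparing volumes,
\[
(1+\varepsilon)^{kd}|\det\Lambda_V|^k\beta^d\le N_*^ke_k^d.
\]
Take $k$-th roots and let $k\to\infty$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:lti}.}
For trajectories in $V$ with $v=0$, an output with $h_i\perp V$ is identically zero. Its symbols are determined by the earlier symbols. Lemma~\ref{lem:count} therefore applies with $N_*=N_V$, and gives both negative statements.

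For the positive statements, write \eqref{eq:lti} in the form \eqref{eq:plant}, with $p$ steps per packet. Take $r_0>\varrho$, and let $\bar P$ be given by Lemma~\ref{lem:perron} for $r_0$. Using the gains of $\mathcal L_{\bar P}$ in \eqref{eq:min} gives
\[
P_{(k+1)p}(\tau)\preceq\tau^{2p}\mathcal L_{\bar P}(P_{kp}(\tau))+C\bar P.
\]
Here $C$ does not depend on $k$, and $C=0$ when $w$ and $v$ vanish. Thus $P_{kp}(\tau)\preceq s_k\bar P$, where $s_0$ is large enough and $s_{k+1}=\tau^{2p}r_0^2s_k+C$. Choose $r_0>\varrho$ and $\tau\in(1,2]$ with $\tau^pr_0<1$ for (i), or with $\tau^pr_0\le r$ for (ii). Theorem~\ref{thm:main}(i) completes the proof. \hfill$\Box$

\begin{corollary}\label{cor:single}
Let $p=1$, let $(\Lambda,h_1^T)$ be detectable, and let $\rho(\Lambda)\ge1$. An $N$-level threshold quantizer with bounded error exists if and only if
\[
N>\textstyle\prod_i\max\{1,|\lambda_i(\Lambda)|\}.
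\]
\end{corollary}
\begin{proof}
By detectability, an invariant $V\perp h_1$ has $|\det\Lambda_V|<1$. Every other invariant $V$ has $N_V=N$, and $|\det\Lambda_V|$ is at most the displayed product. The product is attained by the invariant subspace of the eigenvalues with $|\lambda_i|\ge1$, which is not orthogonal to $h_1$.
\end{proof}

\subsection{Comparison}
In \cite{lc}, the samples of the local state estimate evolve with $\Lambda=e^{AT}$ and a bounded input, and each component has $N$ levels. This corresponds to \eqref{eq:lti} with $h_1,\dots,h_n$ the standard basis. The sufficient condition there is $\rho(\bar\Lambda)<N$, where $\bar\Lambda=(|\Lambda_{ij}|)$. A subspace of dimension $d$ is seen by at least $d$ coordinates, so
\[
\varrho\le\rho(\Lambda)/N\le\rho(\bar\Lambda)/N.
\]
Theorem~\ref{thm:lti} therefore covers every case of that condition, with packets of the same size.

The scheme of \cite{lc} fixes all thresholds of a packet before any component is read. The next result shows that this has a cost, however accurately the reachable sets are represented.

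\begin{proposition}\label{prop:sim}
For the plant \eqref{eq:lti}, suppose that the thresholds depend only on earlier packets. Then bounded error requires $\rho(\Lambda)<1+\sum_i(N_i-1)$.
\end{proposition}
\begin{proof}
Let $s=\sum_i(N_i-1)$. There is an invariant $V$ of dimension $d\in\{1,2\}$ with $|\det\Lambda_V|=\rho(\Lambda)^d$. Given the earlier packets, the next packet is determined by $s$ fixed affine comparisons. These have at most $1+s$ joint outcomes on a line, and at most $1+s+\binom s2\le(1+s)^2$ on a plane. Apply Lemma~\ref{lem:count} with $N_*=(1+s)^d$.
\end{proof}

For time-varying plants, memory in the encoder can help. Take $n=1$, $\Lambda_k=1.9$, $W_k=1$, $\sigma_k=0$ and $N_k=2$, with $h_k$ alternately $1$ and $0$. Since $1.9^2>2$, the recursion \eqref{eq:ric} diverges and Theorem~\ref{thm:ltv} excludes threshold quantizers. An encoder that stores each informative sample can send two bits about it, which suffices because $1.9^2<4$.

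\section{Numerical examples}\label{sec:example}
We evaluate the conditions for two plants of order $10$.

First, take the autoregressive plant with characteristic polynomial $(z-1.07)^{10}$. The sufficient condition of \cite{oi} is $N>2.07^{10}-1$, that is, $N\ge1444$. Since $1.07^{10}<1.97$, Corollary~\ref{cor:single} shows that one comparison per sample suffices.

Second, take $\Lambda=I+\frac{\lambda-1}{n}\mathbf 1\mathbf 1^T$, where $\lambda>1$ and $\mathbf 1$ is the vector of ones, and quantize each coordinate with $N$ levels. This matrix is of the form $e^{AT}$, and $\rho(\bar\Lambda)=\rho(\Lambda)=\lambda$. An invariant subspace either contains $\mathbf 1$ and has determinant $\lambda$, or lies in $\mathbf 1^\perp$ and has determinant $1$. Hence $\varrho<1$ exactly when $N^n>\lambda$.

Table~\ref{tab} lists the levels for $n=10$ and $\lambda=1000$. For general $n\ge2$ and $\lambda=2^n-1$, two levels still suffice, whereas thresholds fixed in advance need more than $(2^n-2)/n$.

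\begin{table}[ht]
\centering
\caption{Levels per component for $n=10$, $\lambda=1000$}\label{tab}
\begin{tabular}{|l|c|}
\hline
Sufficient condition of \cite{lc} & $N\ge1001$\\ \hline
Necessary if thresholds are fixed for each packet & $N\ge101$\\ \hline
Necessary and sufficient for sequential thresholds & $N\ge2$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclude}
Up to the losses stated in Theorem~\ref{thm:main}, an optimally placed $N$-level threshold measurement acts on worst-case uncertainty as the Riccati map with parameter $1-N^{-2}$ acts on an ellipsoid. This gives an exact condition for time-varying plants under the assumptions of Theorem~\ref{thm:ltv}. For time-invariant plants, it shows that sequential threshold comparisons reach the data-rate limit without any observer acting on the analog measurements.

We have not optimized the factor $\Gamma$, which is very large, and we make no claim of computational efficiency for the scheme of Remark~\ref{rem:finite}. We also leave open whether equally spaced thresholds suffice when $N\ge4$, and the exact condition when all thresholds of a packet are fixed in advance.

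\appendix

\subsection{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
We have $c_0=c_m=1$ and $c_1=c_{m-1}=1/\Theta$. Since $c_{j+1}/c_j=\eta^{3(m-2j-1)}$, we also have $c_j\le\Theta^{|i-j|}c_i$ for all $i,j$.

(a) Let $\kappa_j$ be the volume of the unit ball of $\R^j$, so that $\kappa_m\le2\kappa_{m-1}$. A segment of length $D$ has $b_1=D\kappa_{m-1}/\kappa_m\ge D/2$. By (F1), $\diam K\le2b_1(K)\le2\Theta\Phi(K)$.

Next, let $A$ be the $(m-1)$-volume of the projection of $K$ onto $u^\perp$. Then $\vol K\le A\wid_u(K)$ and $\vol(K\oplus r\B)\ge\vol K+2rA$. Letting $r\to0$ gives $\kappa_mb_{m-1}\ge2A$. Therefore
\[
\Theta\Psi(K)\ge b_{m-1}/b_m\ge2/\wid_u(K).
\]

(b) Apart from a constant term $1$, all terms of $\Phi$ are homogeneous of degree at least $1$. Apart from a constant term $1$, all terms of $\Psi$ are homogeneous of degree at most $-1$.

(c) Comparing coefficients in \eqref{eq:steiner} gives
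\[
b_j(K\oplus\omega\B)=\sum_{i\le j}\binom{m-i}{j-i}\omega^{j-i}b_i(K).
\]
Multiply by $c_j\le\Theta^{j-i}c_i$ and sum over $j$.

(d) By (F5) and $\Theta/L\le1$,
\[
\int\frac{\Phi(K\cap(c+L\B))}{\vol(L\B)}\,dc\le\Big(1+\frac{\gamma\Theta}{L}\Big)\Phi(K),
\]
and $\gamma\Theta/L=\eta$. The same integral with $b_m$ in place of $\Phi$ equals $b_m(K)$. Hence some intersection with $b_m>0$ has $\Psi\le(1+\eta)\Psi(K)$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:perron}}\label{app:perron}
We use a perturbation argument familiar from nonlinear Perron--Frobenius theory \cite{ln}. The map $\mathcal R$ is continuous on positive definite matrices, and $\operatorname{tr}\mathcal R(P)\le\|\Lambda\|^2\operatorname{tr}P$. For $\varepsilon>0$, consider the nonempty compact convex set of symmetric matrices
\[
\{P:\operatorname{tr}P=1,\ P\succeq\varepsilon(\|\Lambda\|^2+n\varepsilon)^{-1}I\}.
\]
The map $P\mapsto(\mathcal R(P)+\varepsilon I)/\operatorname{tr}(\mathcal R(P)+\varepsilon I)$ sends this set into itself. Brouwer's theorem gives $P_\varepsilon\succ0$ of trace one with
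\[
\mathcal R(P_\varepsilon)+\varepsilon I=s_\varepsilon P_\varepsilon,\qquad0<s_\varepsilon\le\|\Lambda\|^2+n\varepsilon.
\]
Along a sequence $\varepsilon\to0$, let $(P_\varepsilon,s_\varepsilon)\to(P_*,s_*)$. It suffices to prove $s_*\le\varrho^2$, since then $\bar P=P_\varepsilon$ works far enough along the sequence. We may assume $s_*>0$.

The map $\mathcal R$ need not be continuous at $P_*$. However, \eqref{eq:L} gives $\mathcal L_{P_*}(P_\varepsilon)\succeq s_\varepsilon P_\varepsilon-\varepsilon I$, and $\mathcal L_{P_*}$ is continuous. Therefore
\begin{equation}\label{eq:sub}
\mathcal R(P_*)\succeq s_*P_*.
\end{equation}

Let $V\ne\{0\}$ be the range of $P_*$, and let $P\succeq0$ be any matrix with range $V$. If $h_i\perp V$, then $F_i(P)=P$. Otherwise
\[
F_i(P)=P^{1/2}\big(I-(1-N_i^{-2})aa^T\big)P^{1/2}
\]
for a unit vector $a\in V$. In that case $F_i$ preserves the range and multiplies the determinant on $V$ by $N_i^{-2}$.

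It follows that $\mathcal R(P_*)$ has range $\Lambda V$. By \eqref{eq:sub} this range contains $V$, so $\Lambda V=V$. Taking determinants on $V$ in \eqref{eq:sub} gives
\[
s_*^{\dim V}\le|\det\Lambda_V|^2/N_V^2\le\varrho^{2\dim V}.
\]
Hence $s_*\le\varrho^2$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{tm} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{survey} G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, ``Feedback control under data rate constraints: An overview,'' \emph{Proc. IEEE}, vol.~95, 2007.
\bibitem{kostina} V. Kostina, Y. Peres, G. Ranade, and M. Sellke, ``Exact minimum number of bits to stabilize a linear system,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
\bibitem{ms} A. S. Matveev and A. V. Savkin, ``Multirate stabilization of linear multiple sensor systems via limited capacity communication channels,'' \emph{SIAM J. Control Optim.}, vol.~44, 2005.
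\bibitem{bl} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{lc} Y. Li and M. S. Chong, ``Reachable set-based dynamic quantization for the remote state estimation of linear systems,'' arXiv:2309.04006, 2023.
\bibitem{oi} K. Okano and H. Ishii, ``Minimum data rate for stabilization of linear systems with parametric uncertainties,'' arXiv:1405.5932, 2014.
\bibitem{cgv} M. Casini, A. Garulli, and A. Vicino, ``Adaptive threshold selection for set membership state estimation with quantized measurements,'' arXiv:2311.00611, 2023.
\bibitem{ldn} A. S. Leong, S. Dey, and G. N. Nair, ``Quantized filtering schemes for multi-sensor linear state estimation: Stability and performance under high rate quantization,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.
\bibitem{sinopoli} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
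\bibitem{schenato} L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol.~95, 2007.
\bibitem{soi} A. Ribeiro, G. B. Giannakis, and S. I. Roumeliotis, ``SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations,'' \emph{IEEE Trans. Signal Process.}, vol.~54, 2006.
\bibitem{sh} R. T. Sukhavasi and B. Hassibi, ``The Kalman like particle filter: Optimal estimation with quantized innovations/measurements,'' arXiv:0909.0996, 2009.
\bibitem{ls} R. Paes Leme and J. Schneider, ``Contextual search via intrinsic volumes,'' arXiv:1804.03195, 2018.
\bibitem{lls} A. Liu, R. Paes Leme, and J. Schneider, ``Optimal contextual pricing and extensions,'' arXiv:2003.01703, 2020.
\bibitem{pp} G. Paouris and P. Pivovarov, ``Intrinsic volumes and linear contractions,'' \emph{Proc. Amer. Math. Soc.}, vol.~141, 2013.
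\bibitem{schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge Univ. Press, 2014.
\bibitem{ln} B. Lemmens and R. Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}. Cambridge Univ. Press, 2012.
\end{thebibliography}

\end{document}
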